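# Optimal Ridge Regression Is Monotone: A Proof by Transposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakkiran, Venkat, Kakade and Ma proved that, for isotropic Gaussian covariates, an extra sample never increases the expected test risk of optimally tuned ridge regression. We give a short proof of this theorem for every dimension, sample size, noise level and fixed ground truth. The excess test risk equals the expected *training objective* of a transposed ridge problem, in which the samples serve as features. An extra feature can be given coefficient zero, so the optimum cannot get worse. The proof uses no singular values, matrix inequalities, priors or posteriors. The same idea proves their theorems on over-regularization and model size.

## 1 Introduction

Least squares can get worse with more data. Its test risk peaks when the number of samples is close to the number of parameters, an instance of "double descent" (Belkin et al., 2019; Nakkiran, 2019). Nakkiran et al. (2021) showed that, for isotropic Gaussian covariates, tuning a ridge penalty removes this effect at every finite sample size.

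Training objectives are much easier to compare than test risks. The minimum of a ridge objective never rises when a feature is added, because the feature can be ignored. This suggests a question:

> *Is the optimal test risk itself the minimum of a training objective?*

**Our Contributions:** We show that it is. For covariates $x_i\in\mathbb R^d$, ground truth $\beta^*\neq0$ and noise variance $\sigma^2$, the optimally tuned risk is

$$
\sigma^2+\mathbb E\,\min_{a\in\mathbb R^n}\left\{\Big\|\sum_{i=1}^n a_ix_i-\beta^*\Big\|^2+\frac{d\sigma^2}{\|\beta^*\|^2}\,\|a\|^2\right\}. \tag{1}
$$

The derivation takes a few lines and gives both kinds of monotonicity.

1. **Sample-wise monotonicity** (Theorem 1, the main theorem): set $a_{n+1}=0$ in (1).
2. **Model-wise monotonicity** (Theorem 3): reuse the same $a$ in the larger model. The new coordinate costs $\|a\|^2$ on average, and the optimal penalty drops by exactly one.

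Two remarks describe the scope.

**What is simpler.** As in earlier arguments, we split the risk into bias and variance and use rotational symmetry. For Theorem 1 we need the symmetry only for the variance. The sole remaining ingredient is the normal equation of one least-squares problem. That one minimization both identifies the best penalty and compares $n$ with $n+1$ samples.

**What is new.** The theorems are due to Nakkiran et al. Our contribution is the proof through Lemma 1, which we have not seen elsewhere. None of the results discussed next is used in the proofs.

### 1.1 Related Works

We know three earlier routes to Theorem 1.

*Interlacing.* Nakkiran et al. (2021) take the singular value decomposition of the data matrix $X$ and integrate out the singular vectors. They then differentiate the risk in the penalty and apply Cauchy's interlacing theorem.

*The trace formula.* Dicker (2016, Proposition 1) had already found the optimal penalty $\lambda^*=d\sigma^2/\|\beta^*\|^2$ and the optimal excess risk $\sigma^2\,\mathbb E\operatorname{tr}(X^TX+\lambda^*I)^{-1}$. Theorem 1 follows from this and the monotonicity of the matrix inverse. The formula itself rests on rotational symmetry and a minimization carried out eigenvalue by eigenvalue (see Ali et al., 2019, Remark 3). Equation (1) is another expression for the same risk, and our use of symmetry comes from these works.

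*The Bayesian argument.* This is the shortest earlier route we know, and it can be assembled from standard pieces. One shows that the ridge risk depends on $\beta^*$ only through $\|\beta^*\|^2$, and affinely, so that it equals an average over a Gaussian prior. One computes the posterior and recognizes tuned ridge as its mean (Dicker, 2016, Section 3; Dobriban and Wager, 2018; Ali et al., 2019). Finally, one uses the optimality of conditional expectation, which makes Bayes risk monotone (Viering and Loog, 2021, Section 4.6). Our proof needs neither the change of statistical model nor the posterior computation. It keeps $\beta^*$ fixed, and its only inequality compares two minima of a quadratic.

The minimization inside (1) is classical. With a test point in place of $\beta^*$, it gives the kriging, or Gaussian process, prediction variance up to scale (compare Kanagawa et al., 2018, Section 3.4). Transposing a linear estimation problem is also an old idea (Kalman, 1960). Lemma 1 observes that this single objective, with target $\beta^*$, measures the entire fixed-$\beta^*$ risk of *every* ridge estimator.

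Risk monotonicity in general is studied by Loog et al. (2019). In the limit where $n$ and $d$ grow proportionally, Hastie et al. (2022) compute the risk of ridge regression, and Patil and Du (2023) prove monotonicity of tuned ridge for general covariances.

## 2 Sample Monotonicity in Ridge Regression

This section contains the whole proof of the main theorem.

Fix $\beta^*\in\mathbb R^d$ and $\sigma>0$. A sample is a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=\langle x,\beta^*\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The test risk of a vector $\beta$ is

$$
R(\beta):=\mathbb E(\langle x,\beta\rangle-y)^2=\sigma^2+\|\beta-\beta^*\|^2 .
$$

Stack $n$ independent samples as $X\in\mathbb R^{n\times d}$ and $\vec y=X\beta^*+\eta$. The ridge estimator, which minimizes $\|X\beta-\vec y\|^2+\lambda\|\beta\|^2$, is

$$
\hat\beta_{n,\lambda}=A_\lambda\vec y,\qquad A_\lambda:=(X^TX+\lambda I_d)^{-1}X^T .
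$$

We include the limiting cases $A_0=X^\dagger$ (the pseudoinverse) and $A_\infty=0$. The latter matters only when $\beta^*=0$, where no finite penalty is optimal. Write $\bar R(\hat\beta):=\mathbb E\,R(\hat\beta)$ for the risk averaged over the training set. Let $\hat\beta_n^{\rm opt}$ be the ridge estimator whose penalty minimizes $\bar R(\hat\beta_{n,\lambda})$.

**Theorem 1** (Nakkiran et al., 2021, Theorem 1). *For all $d,n\in\mathbb N$, $\sigma>0$ and $\beta^*\in\mathbb R^d$,*

$$
\bar R(\hat\beta^{\rm opt}_{n+1})\le\bar R(\hat\beta^{\rm opt}_{n}).
$$

For $\beta^*\ne0$, put $\lambda^*:=d\sigma^2/\|\beta^*\|^2$ and define the transposed objective

$$
L_n(a):=\|X^Ta-\beta^*\|^2+\lambda^*\|a\|^2,\qquad a\in\mathbb R^n .
$$

This function does not depend on the learner's penalty $\lambda$. The next lemma says that choosing $\lambda$ only chooses the point at which it is evaluated.

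**Lemma 1.** *If $\beta^*\neq0$, then for every $\lambda\in[0,\infty]$,*

$$
\bar R(\hat\beta_{n,\lambda})=\sigma^2+\mathbb E\,L_n(A_\lambda^T\beta^*).
$$

*Proof.* Write $A=A_\lambda$ and $a=A^T\beta^*$. The noise $\eta$ is centered, has covariance $\sigma^2I_n$, and is independent of $X$. Hence

$$
\bar R(\hat\beta_{n,\lambda})=\sigma^2+\mathbb E\|AX\beta^*-\beta^*\|^2+\sigma^2\,\mathbb E\|A\|_F^2 . \tag{2}
$$

For the bias term, $AX$ is symmetric, so $AX\beta^*=X^Ta$.

For the variance term, let $Q$ be orthogonal. Replacing $X$ by $XQ$ preserves the law of $X$ and turns $A^T$ into $A^TQ$. So $\mathbb E\|A^Tu\|^2$ is the same for all unit vectors $u$, and

$$
\sigma^2\,\mathbb E\|A\|_F^2=\sigma^2\sum_{j=1}^d\mathbb E\|A^Te_j\|^2=d\sigma^2\,\frac{\mathbb E\|A^T\beta^*\|^2}{\|\beta^*\|^2}=\lambda^*\,\mathbb E\|a\|^2 .
$$

All terms are nonnegative, so these identities also hold when the risk is infinite. $\square$

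*Proof of Theorem 1.* If $\beta^*=0$, then $\lambda=\infty$ attains the least possible risk $\sigma^2$ for every $n$.

Otherwise, the convex quadratic $L_n$ is minimized where $(XX^T+\lambda^*I_n)a=X\beta^*$. Since $(XX^T+\lambda^*I_n)X=X(X^TX+\lambda^*I_d)$, the solution is

$$
a=X(X^TX+\lambda^*I_d)^{-1}\beta^*=A_{\lambda^*}^T\beta^* . \tag{3}
$$

By Lemma 1, the penalty $\lambda^*$ is therefore optimal, and $\bar R(\hat\beta_n^{\rm opt})=\sigma^2+\mathbb E\min L_n$. This is (1).

Now append one sample. Since $L_{n+1}(a,0)=L_n(a)$ for all $a\in\mathbb R^n$, we have $\min L_{n+1}\le\min L_n$. Taking expectations proves the theorem. $\square$

Monotonicity also holds at any fixed penalty above the optimal one.

**Theorem 2** (Nakkiran et al., 2021, Theorem 2). *If $\beta^*\neq0$ and $\lambda\ge\lambda^*$, then $\bar R(\hat\beta_{n+1,\lambda})\le\bar R(\hat\beta_{n,\lambda})$ for all $n$.*

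*Proof.* See Appendix A.1. $\square$

## 3 Model-wise Monotonicity in Ridge Regression

We now fix $n$ and let the model grow. Samples have $x\sim\mathcal N(0,I_p)$ and $y=\langle x,\theta\rangle+\epsilon$, with $\theta\in\mathbb R^p$ fixed and $\epsilon$ as before.

A model of size $d\le p$ is given by a uniformly random matrix $P\in\mathbb R^{d\times p}$ with orthonormal rows, independent of the data. The estimator $\hat\beta_{d,\lambda}$ is ridge regression on the $n$ pairs $(Px_i,y_i)$. Its expected risk is

$$
\bar R(\hat\beta_{d,\lambda}):=\mathbb E\big(\langle Px,\hat\beta_{d,\lambda}\rangle-y\big)^2,
$$

averaged over $P$, the training set and a fresh sample $(x,y)$. Let $\hat\beta_d^{\rm opt}$ use the penalty that minimizes this quantity.

**Theorem 3** (Nakkiran et al., 2021, Theorem 3). *For all $n\in\mathbb N$, $\sigma>0$, $\theta\in\mathbb R^p$ and $1\le d<p$,*

$$
\bar R(\hat\beta^{\rm opt}_{d+1})\le\bar R(\hat\beta^{\rm opt}_{d}).
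$$

*Proof.* See Appendix A.2. $\square$

The role of (1) is played here by the following formula.

**Lemma 2.** *Let $\theta\ne0$, $\tau^2:=\|\theta\|^2/p$ and $\lambda_d:=\sigma^2/\tau^2+p-d$. For an $n\times d$ matrix $\tilde X$ of independent standard Gaussians, put*

$$
M_d(a):=\|\tilde X^Ta-e_1\|^2+\lambda_d\|a\|^2,\qquad m_d:=\mathbb E\min_{a\in\mathbb R^n}M_d(a).
$$

*Then $\lambda_d$ is an optimal penalty, and*

$$
\bar R(\hat\beta_d^{\rm opt})=\sigma^2+\|\theta\|^2-\tau^2d\,(1-m_d).
$$

*Proof.* See Appendix A.2. $\square$

The corresponding lemma in the arXiv version of Nakkiran et al. gives the optimal penalty as $(p/d)\lambda_d$. The extra factor comes from an average over a sphere in $\mathbb R^d$ that is normalized there by $1/p$ instead of $1/d$. The statement of their theorem is unaffected.

## 4 Discussion and Conclusion

For isotropic covariates, tuned ridge regression predicts exactly as well as the training covariates can represent $\beta^*$ with small coefficients. More samples offer more representations, which explains the monotonicity.

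The proof of Theorem 1 uses little about the Gaussian law. The noise need only be independent of $x$, centered, and of variance $\sigma^2$. For the covariates, it suffices that $\mathbb E\,xx^T=I_d$ and that the law of $x$ is invariant under permutations and sign changes of coordinates. Indeed, for a unit vector $u$, the average of $Quu^TQ^T$ over signed permutation matrices $Q$ is $I_d/d$. This gives $\mathbb E\|A^Tu\|^2=\mathbb E\|A\|_F^2/d$, which is all that the variance step needs. For example, the theorem holds for $x$ uniform on $\{\pm1\}^d$.

**Open Questions.** Nakkiran et al. conjecture finite-sample monotonicity for Gaussian covariates with any covariance, and our proof does not settle this. In that setting the optimal penalty can vary with $n$, whereas the penalty in $L_n$ does not. It would be interesting to know whether some other nested family of minimization problems describes the risk there.

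## A Appendix

The appendix proves Theorems 2 and 3, and is not needed for Theorem 1. Both proofs apply rotational symmetry to the bias as well as the variance. Replacing $X$ by $XQ$ turns $AX-I$ into $Q^T(AX-I)Q$. So, as in Lemma 1, every unit vector $u$ satisfies

$$
\mathbb E\|(AX-I)u\|^2=\tfrac1d\,\mathbb E\|AX-I\|_F^2,\qquad \mathbb E\|A^Tu\|^2=\tfrac1d\,\mathbb E\|A\|_F^2 . \tag{4}
$$

### A.1 Over-regularization Proof

*Proof of Theorem 2.* The case $\lambda=\infty$ is trivial, so let $\lambda$ be finite. Put $A=A_\lambda$ and

$$
K_n:=I-AX=\lambda(X^TX+\lambda I)^{-1}.
$$

Then $\lambda AA^T=K_n-K_n^2$, so (2) and (4) give

$$
\bar R(\hat\beta_{n,\lambda})=\sigma^2+\frac{\sigma^2}{\lambda}\,\mathbb E\operatorname{tr}K_n+\sigma^2\Big(\frac1{\lambda^*}-\frac1\lambda\Big)\mathbb E\operatorname{tr}K_n^2 .
$$

Both coefficients are nonnegative, so it suffices to show that neither trace increases with $n$.

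For any $v\in\mathbb R^d$, the computation (3) shows that $a=A^Tv$ minimizes $\|X^Ta-v\|^2+\lambda\|a\|^2$. The minimum value is

$$
\|K_nv\|^2+v^T(K_n-K_n^2)v=v^TK_nv .
$$

Appending a sample with coefficient zero therefore gives $0\preceq K_{n+1}\preceq K_n$. Hence $\operatorname{tr}K_{n+1}\le\operatorname{tr}K_n$. Also,

$$
\operatorname{tr}K_n^2-\operatorname{tr}K_{n+1}^2=\operatorname{tr}\big[(K_n-K_{n+1})(K_n+K_{n+1})\big]\ge0,
$$

because a product of two positive semidefinite matrices has nonnegative trace. $\square$

### A.2 Projection Model Proofs

*Proof of Lemma 2.* Condition on $P$. Then $Px\sim\mathcal N(0,I_d)$ and

$$
y=\langle Px,P\theta\rangle+\big(\langle x,(I-P^TP)\theta\rangle+\epsilon\big).
$$

The term in parentheses is a centered Gaussian, independent of $Px$, with variance $s_P^2=\sigma^2+\|\theta\|^2-\|P\theta\|^2$. This is the setting of Section 2, with ground truth $P\theta$ and a standard Gaussian data matrix $\tilde X\in\mathbb R^{n\times d}$.

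Form $A=A_\lambda$ from $\tilde X$. By (2), (4) and the symmetry of $A\tilde X$, the conditional risk is

$$
s_P^2+\|P\theta\|^2\,\mathbb E\|\tilde X^TA^Te_1-e_1\|^2+s_P^2\,d\;\mathbb E\|A^Te_1\|^2 .
$$

Neither expectation depends on $P$. Averaging over $P$, with $\mathbb E\|P\theta\|^2=d\tau^2$ and $\mathbb E\,s_P^2=\tau^2\lambda_d$, gives

$$
\bar R(\hat\beta_{d,\lambda})=\tau^2\lambda_d+\tau^2d\;\mathbb E\,M_d(A_\lambda^Te_1).
$$

As in (3), the vector $A_{\lambda_d}^Te_1$ minimizes $M_d$. So $\lambda_d$ is optimal, with risk $\tau^2\lambda_d+\tau^2d\,m_d$. Finally, $\tau^2\lambda_d=\sigma^2+\|\theta\|^2-\tau^2d$. $\square$

*Proof of Theorem 3.* If $\theta=0$, the optimal risk is $\sigma^2$ for every $d$.

Otherwise, append an independent column $g\sim\mathcal N(0,I_n)$ to $\tilde X$. Since $\lambda_{d+1}=\lambda_d-1$,

$$
M_{d+1}(a)=M_d(a)+\langle g,a\rangle^2-\|a\|^2 .
$$

Take $a$ to be the minimizer of $M_d$. It is independent of $g$, and it is bounded because $\lambda_d\|a\|^2\le M_d(a)\le M_d(0)=1$. The last two terms above therefore cancel in expectation, which gives $m_{d+1}\le m_d\le1$.

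It follows that $(d+1)(1-m_{d+1})\ge d\,(1-m_d)$, and Lemma 2 completes the proof. $\square$
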